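\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newcommand\tr{\mathrm{tr}}
\newcommand\diag{\mathrm{diag}}
\newcommand\Xh{\widehat{X}}
\newcommand\CC{\mathcal{C}}
\newcommand\KK{\mathcal{K}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\square$\medskip}

\title{Dimension-dependent lower bounds for coupled fixed point and Krylov iterations for generalized Lyapunov equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\begin{abstract}
We study iterative methods for the generalized Lyapunov equation
$$AXB+BXA=Q,$$
where $A,B,Q$ are $N\times N$ positive definite matrices and $A,B$ have condition numbers at most $a,b$. Fix a Schatten norm other than the Frobenius norm. If $a,b$ exceed a constant depending on this norm and $N\ge ab$, we prove that Krylov methods for the operator $X\mapsto AXB+BXA$ need, in the worst case, of the order of $\sqrt{ab}\,\log N$ steps to divide the residual by $5$. This order is optimal. In the same range, for the spectral norm, it is also the degree of polynomial preconditioning needed to extend the dimension-free error estimate of Berzig and Samet, when the initial enclosure has width $O(\|Q\|)$. Moreover, for each $\gamma<1/2$, we construct equations with condition numbers bounded in terms of $\gamma$ on which the spectral norm error of the conjugate gradient method grows by a factor of order at least $N^\gamma$.
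\end{abstract}
\hrule

\section{Introduction}
Let $A,B,Q$ be $N\times N$ matrices, with $Q$ positive definite. The generalized Lyapunov equation
\begin{equation}\label{GCALE}
A^*XB+B^*XA=-Q
\end{equation}
is a basic equation of linear control theory; see \cite{Penzl} for direct solvers. Berzig and Samet \cite{BS} wrote it as $X=F(X,X)$ with $F$ mixed monotone, and applied the theorem of Bhaskar and Lakshmikantham \cite{BL} to the iteration
\begin{equation}\label{seq}
X_{n+1}=F(X_n,Y_n),\qquad Y_{n+1}=F(Y_n,X_n).
\end{equation}
Under restrictive inequalities on the coefficients, they obtain convergence to the solution $\Xh$ and state, in the spectral norm, the estimate
\begin{equation}\label{Eerr}
\max\{\|X_n-\Xh\|,\|Y_n-\Xh\|\}\le\frac{\delta^n}{1-\delta}\max\{\|X_1-X_0\|,\|Y_1-Y_0\|\},\qquad 0<\delta<1.
\end{equation}
No matrix is inverted, and no factor depending on $N$ appears. We ask how far such an estimate can be extended if the iteration may be relaxed, accelerated or polynomially preconditioned.

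The obstruction already appears when $-A$ and $B$ are positive definite, as they are in the examples of \cite{BS}. After a change of sign and a scaling, Eq.~(\ref{GCALE}) then reads
\begin{equation}\label{Eq}
L(X):=AXB+BXA=Q,\qquad I\le A\le aI,\quad I\le B\le bI.
\end{equation}
The mapping of \cite{BS} satisfies $F(X,X)=X+\omega(Q-L(X))$ for some $\omega>0$. Starting from $0$, $n$ applications of it produce an element of the Krylov space
$$\KK_n=\mathrm{span}\{Q,L(Q),\dots,L^{n-1}(Q)\}.$$
So do $n$ steps of gradient iterations \cite{DC}, of the Chebyshev iteration, and of the matrix forms of conjugate gradients (CG), MINRES and GMRES \cite{JMS,Saad}.

In the Frobenius norm, it is classical that $O(\sqrt{ab})$ steps give any fixed relative accuracy; see \cite{Saad} and \cite[Section 4]{PS}. Passing to the spectral or trace norm costs a factor $\sqrt N$, which gives $O(\sqrt{ab}\log N)$ steps. One might expect this loss to be removable. Indeed, $L$ has condition number at most $ab$ in every Schatten norm, and $N$ can be eliminated from the bound when $AB=BA$ (Example \ref{Ex1}). The lower bounds for linear systems known to us, from \cite{NY} to the recent \cite{DEM,Shamir}, concern Euclidean norms, and do not grow with the dimension at fixed condition number and accuracy.

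In this paper, we show that the loss is unavoidable. Fix a Schatten norm other than the Frobenius norm. For $a,b$ above a constant and $N\ge ab$, the order $\sqrt{ab}\log N$ is optimal (Theorem \ref{T1}). For all $a,b>1$, the Chebyshev convergence factor cannot be attained uniformly in $N$ (Theorem \ref{T2}). In the spectral norm, the exponent in $\sqrt N$ is optimal for the standard methods (Theorem \ref{T3}). Corollary \ref{C1} gives the consequence for (\ref{Eerr}). These bounds concern iterates in $\KK_n$. They do not apply to methods which factorize $A$ and $B$ or multiply by them separately.

The closest earlier work is in operator theory. Magajna \cite{Mag} proved that every complex number is an eigenvalue of some map $X\mapsto\sum_{j=1}^3A_jXB_j$ with positive operator coefficients. He also proved that two terms give a nonnegative spectrum if the coefficients on one side commute. Shulman and Turowska \cite{ST} extended the latter result to any number of terms, and asked about compact eigenvectors and Schatten classes. We take from \cite{Mag} the use of sums of operators similar to positive ones, their factorization, and the off-diagonal embedding (\ref{block}). Since we need two terms, uniform condition numbers and an eigenvector with prescribed decay, we give a different construction, on a binary tree.

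\section{Notations and preliminaries}
We write $H(N)$ and $P(N)$ for the sets of Hermitian and of positive definite $N\times N$ matrices, and $\le$ for the Loewner order. For $a,b>1$, $\CC(N;a,b)$ is the set of pairs $(A,B)$ satisfying the inequalities in (\ref{Eq}). The Schatten norms are denoted by $\|\cdot\|_p$, $1\le p\le\infty$, with $\|\cdot\|=\|\cdot\|_\infty$, and $p'$ is the conjugate exponent of $p$. For the inner product $\langle X,Y\rangle=\tr(Y^*X)$, the operator $L$ is self-adjoint with spectrum in $[2,2ab]$.

Let $T_n$ be the Chebyshev polynomial of degree $n$, and put
$$
t_n(x)=T_n\Big(\frac{ab+1-x}{ab-1}\Big),\qquad \rho=\frac{\sqrt{ab}-1}{\sqrt{ab}+1}\le e^{-2/\sqrt{ab}}.
$$
Then $|t_n|\le1$ on $[2,2ab]$ and $t_n(0)=(\rho^n+\rho^{-n})/2$. The Chebyshev iterate $X_n\in\KK_n$ is defined by $\Xh-X_n=t_n(L)\Xh/t_n(0)$. Comparison with the Frobenius norm gives
\begin{equation}\label{upper}
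\max\left\{\frac{\|\Xh-X_n\|_p}{\|\Xh\|_p},\frac{\|Q-L(X_n)\|_p}{\|Q\|_p}\right\}\le 2N^{|1/2-1/p|}\rho^n.
\end{equation}

The first lemma follows from the classical integral formula for the solution.

\begin{lemma}\label{L1}
If $(A,B)\in\CC(N;a,b)$, then $2\|X\|_p\le\|L(X)\|_p\le2ab\|X\|_p$ for all $X$ and $p$. If $Q\in P(N)$, then $\Xh=L^{-1}(Q)\in P(N)$.
\end{lemma}

\begin{proof}
The upper bound is clear. For real $t$ we have $L(X)=(A+itB)XB+BX(A-itB)$, so
$$(A+itB)^{-1}L(X)(A-itB)^{-1}=X(AB^{-1}-it)^{-1}+(B^{-1}A+it)^{-1}X.$$
Both $AB^{-1}$ and $B^{-1}A$ are diagonalizable with positive eigenvalues. Taking principal values on the right, we get
$$X=\frac1{2\pi}\int_{\mathbb R}(A+itB)^{-1}L(X)(A-itB)^{-1}\,dt.$$
Since $\|(A\pm itB)^{-1}\|\le(1+t^2)^{-1/2}$, the remaining assertions follow.
\end{proof}

\begin{definition}
A mapping $F:H(N)\times H(N)\to H(N)$ is mixed monotone if it is nondecreasing in the first variable and nonincreasing in the second. A coupled scheme of degree $m$ for Eq.~(\ref{Eq}) is an iteration (\ref{seq}) in which $F$ is mixed monotone,
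$$F(X,X)=X+g(L)(Q-L(X))$$
for a real polynomial $g$ of degree less than $m$, and $X_0\le0\le Y_0$, $X_0\le X_1$, $Y_1\le Y_0$.
\end{definition}

The mapping $F$ need not be affine or continuous. The scheme of \cite{BS} has degree one.

\begin{theorem}[Bernstein--Walsh, see \cite{Ransford}]\label{BW}
Let $S\subset\mathbb C$ be compact and connected, with more than one point and connected complement. Let $G_S$ be the Green function of the complement with pole at infinity. Then $|f(z)|\le e^{nG_S(z)}\max_S|f|$ for all $z\notin S$ and all polynomials $f$ of degree at most $n$.
\end{theorem}

We turn to the basic construction. Regard $\mathbb N=\{1,2,\dots\}$ as the tree in which $v$ is joined to $2v$ and $2v+1$, and let $|v|=\lfloor\log_2v\rfloor$ be the level of $v$. For $0<\gamma<1/2$, define on $\ell^2(\mathbb N)$
$$W=\diag(w_v),\qquad Z=W^{1/2},\qquad\mbox{where}\quad w_v=q^{|v|},\quad q=4^{-\gamma}\in(1/2,1).$$
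Thus $Z_{11}=1$ and $Z_{vv}\le(2/v)^\gamma$. Let $\Sigma_\gamma(a,b)$ be the set of all $\lambda\in\mathbb C$ for which there exist operators $A_1,A_2,B_1,B_2$ on $\ell^2(\mathbb N)$ such that
\begin{equation}\label{bounds}
I\le A_1,B_2\le aI,\qquad I\le A_2,B_1\le bI
\end{equation}
and
\begin{equation}\label{eig}
A_1ZB_1+A_2ZB_2=\lambda Z.
\end{equation}

\begin{lemma}\label{L2}
Let $0<\gamma<1/2$.
\begin{enumerate}[{\rm (i)}]
\item There exists $\kappa=\kappa(\gamma)\ge2$ such that $\Sigma_\gamma(\kappa,\kappa)$ contains the circle $|\lambda|=\kappa$.
\item For all $a,b>1$, the set $\Sigma_\gamma(a,b)$ contains $[2,2ab]$ and a disc of positive radius centred at $2\sqrt{ab}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with infinite matrices depending on $\lambda\in\mathbb C\setminus\{0\}$. Call such a matrix \emph{local} if its entries are bounded for each $\lambda$, are continuous in $\lambda$ uniformly in the indices, and vanish when the tree distance between the indices exceeds some number independent of $\lambda$. As the tree has bounded degree, a local matrix is a norm continuous family of bounded operators. Locality is preserved by sums, products, adjoints, entrywise multiplication by a fixed bounded array, and the maps $T\mapsto W^sTW^{-s}$, which are defined entrywise.

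\emph{Step 1. A similarity which gives $\lambda W$ a positive diagonal.} Give each edge $\{x,y\}$ between levels $k$ and $k+1$ the weight
$$c_{xy}=c_k=\frac1{2(1-q)}\sum_{j=0}^k(2q)^{-j}.$$
The weights are bounded because $2q>1$. With $c_{-1}=0$, we have, for $|x|=k$,
\begin{equation}\label{flow}
\sum_{y\sim x}c_{xy}(w_x-w_y)=q^k(1-q)\Big(2c_k-\frac{c_{k-1}}q\Big)=w_x.
\end{equation}
Put $\tau=2/\lambda-1$. For each edge $\{u,v\}$ with $|u|$ even and $|v|$ odd, let
$$U_{uv}=|\tau|^{1/2},\qquad V_{vu}=\tau|\tau|^{-1/2}c_{uv},$$
both being $0$ if $\tau=0$. All other entries of $U$ and $V$ are zero. These matrices are local, and $U^2=V^2=UWU=VWV=0$. Hence $S_0=(I+U)(I+V)$ has the local inverse $(I-V)(I-U)$. With $C=VW-WV$, we find
$$S_0WS_0^{-1}=W+(UC-CU)+(C+UW-WU-UCU).$$
The last bracket only links levels of opposite parity, so its diagonal is zero. Since $C_{vu}=V_{vu}(w_u-w_v)$, we have, for either parity of $|x|$,
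$$(UC-CU)_{xx}=\tau\sum_{y\sim x}c_{xy}(w_x-w_y)=\tau w_x$$
by (\ref{flow}). As $\lambda(1+\tau)=2$, it follows that
$$\lambda S_0WS_0^{-1}=(2I+R)W,$$
where $R=\lambda S_0(WS_0^{-1}W^{-1})-2I$ is local and has zero diagonal.

\emph{Step 2. A triangular splitting.} By greedy colouring, there exist an integer $M$ and a map $\nu:\mathbb N\to\{1,\dots,M\}$ such that $R_{uv}=0$ for all $\lambda$ whenever $\nu(u)=\nu(v)$. Write $R=R_1+R_2$, where $R_1$ contains the entries with $\nu(u)<\nu(v)$ and $R_2$ those with $\nu(u)>\nu(v)$. Fix $0<\eta<1-q$, and put
$$D_1=\diag(1+\eta\nu(v)/M),\qquad D_2=2I-D_1.$$
We claim that
\begin{equation}\label{tri}
(D_i+R_i)W=J_iD_iWJ_i^{-1},\qquad i=1,2,
\end{equation}
with $J_i$ and $J_i^{-1}$ local. Take $i=1$, and denote by $d_v$ the diagonal entries of $D_1$. For a local matrix $T$, define
$$\Omega(T)_{uv}=\frac{(R_1WTW^{-1})_{uv}}{d_v-d_uw_u/w_v}\quad\mbox{if }\nu(u)<\nu(v),\qquad\Omega(T)_{uv}=0\quad\mbox{otherwise}.$$
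For $\nu(u)\ne\nu(v)$, the ratios $d_v/d_u$ form a finite subset of $(q,1/q)\setminus\{1\}$, whereas $w_u/w_v$ is an integer power of $q$. So the denominators are bounded away from zero, and $\Omega(T)$ is local.

By induction, $\Omega^k(I)_{uv}=0$ unless $\nu(v)-\nu(u)\ge k$. Therefore $J_1=\sum_{k=0}^{M-1}\Omega^k(I)$ satisfies $J_1-I=\Omega(J_1)$ and $(J_1-I)^M=0$. The second identity shows that $J_1$ has a local inverse. Since $(R_1WJ_1)_{uv}=0$ unless $\nu(u)<\nu(v)$, the first one gives
$$(J_1-I)D_1W-D_1W(J_1-I)=R_1WJ_1,$$
which is (\ref{tri}). For $i=2$, use $D_2$ and reverse the order of the colours. With $S_i=S_0^{-1}J_i$, we obtain
\begin{equation}\label{sum}
\lambda W=S_1D_1WS_1^{-1}+S_2D_2WS_2^{-1}.
\end{equation}

\emph{Step 3. The coefficients.} The matrices $G_i=ZS_i^{-1}Z^{-1}$ are local and have local inverses. Thus
$$A_i=S_iS_i^*,\qquad B_i=G_i^*D_iG_i$$
are positive invertible operators which depend continuously on $\lambda$. From $G_iZ=ZS_i^{-1}$ we get $A_iZB_iZ=S_iD_iWS_i^{-1}$. By (\ref{sum}), $(A_1ZB_1+A_2ZB_2)Z=\lambda Z^2$. Since $Z$ has dense range, (\ref{eig}) holds.

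By compactness, there exists $\kappa\ge2$ such that all four operators lie between $\kappa^{-1/2}I$ and $\kappa^{1/2}I$ when $|\lambda|=1$. Multiplying them by $\kappa^{1/2}$ proves (i).

In (ii), the interval is obtained with scalar coefficients. At $\lambda=2$ we have $S_0=I$ and $R=0$, so $A_i=I$ and $B_i=D_i$. Put $\mu=\min\{a,b\}$. If $\eta$ is small, then for all $\lambda$ near $2$ the four operators lie between $\mu^{-1/2}I$ and $\mu^{1/2}I$. It remains to multiply $A_1,B_2$ by $\sqrt a$ and $A_2,B_1$ by $\sqrt b$.
\end{proof}

The next two lemmas transfer these eigenvalues to finite matrices. If matrices $A_1,A_2,B_1,B_2$ of a common size at most $N/2$ satisfy (\ref{bounds}), then
\begin{equation}\label{block}
A=A_1\oplus B_2\oplus I,\qquad B=A_2\oplus B_1\oplus I
\end{equation}
is a pair in $\CC(N;a,b)$, the last block being possibly empty. The $(1,2)$ block of $L(X)$ is then $A_1X_{12}B_1+A_2X_{12}B_2$.

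\begin{lemma}\label{L3}
For every $p\in[1,\infty]\setminus\{2\}$, there exist $\gamma\in(0,1/2)$ and an integer $k$ with the following property. Let $\lambda_1,\dots,\lambda_m\in\Sigma_\gamma(a,b)$, let $\alpha_1,\dots,\alpha_m\in\mathbb C$ satisfy $\sum_j|\alpha_j|=1$, and let $N\ge4km2^d$, where $d\ge0$ is an integer. Then there exist $(A,B)\in\CC(N;a,b)$, $Q\in P(N)$ with $\|Q\|_p=1$, and a linear functional $\phi$ such that
$$|\phi(X)|\le3\|X\|_p\quad\mbox{for all }X,\qquad \phi(f(L)Q)=\sum_j\alpha_jf(\lambda_j)\quad\mbox{for all polynomials $f$ with }\deg f\le d.$$
\end{lemma}

\begin{proof}
Put $r=\max\{p,p'\}>2$ and choose $\gamma\in(1/r,1/2)$. Then $\|Z\|_r<\infty$, and we set $Z_0=Z/\|Z\|_r$. By duality, there is a diagonal $Y\ge0$ of finite rank $k$ with $\|Y\|_{r'}=1$ and $\beta:=\langle Z_0,Y\rangle\ge3/4$.

We may assume that all $\alpha_j$ are nonzero. Let $\mathbf A_i,\mathbf B_i$ be the direct sums of the coefficients associated with $\lambda_1,\dots,\lambda_m$, and put
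$$\Lambda(X)=\mathbf A_1X\mathbf B_1+\mathbf A_2X\mathbf B_2,\qquad
\mathbf Z=\bigoplus_j|\alpha_j|^{1/r}Z_0,\qquad
\mathbf Y=\bigoplus_j\overline{\alpha_j}\,|\alpha_j|^{-1/r}Y.$$
Then $\|\mathbf Z\|_r=\|\mathbf Y\|_{r'}=1$ and $\langle\Lambda^s\mathbf Z,\mathbf Y\rangle=\beta\sum_j\alpha_j\lambda_j^s$ for all $s\ge0$.

The operators $\mathbf Y$ and $\mathbf Y^*$ have the same range, of dimension $km$. Choose a subspace $E_1$ of dimension $km2^{d+1}$ containing the images of this range under all words of length at most $d$ in $\mathbf A_1,\mathbf A_2$. Choose $E_2$ in the same way for $\mathbf B_1,\mathbf B_2$, and let $P_1,P_2$ be the orthogonal projections onto $E_1,E_2$.

On the operators $X=P_1XP_2$, consider the self-adjoint map $\Lambda_0(X)=P_1\Lambda(X)P_2$. Its coefficients are compressions of $\mathbf A_i,\mathbf B_i$, so they satisfy (\ref{bounds}). For $s\le d$ we have $\Lambda^s\mathbf Y=P_1(\Lambda^s\mathbf Y)P_2$, hence $\Lambda_0^s\mathbf Y=\Lambda^s\mathbf Y$. As $\mathbf Y$ has finite rank,
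$$\langle\Lambda_0^s(P_1\mathbf ZP_2),\mathbf Y\rangle=\langle\mathbf Z,\Lambda^s\mathbf Y\rangle=\langle\Lambda^s\mathbf Z,\mathbf Y\rangle,\qquad s\le d.$$
Pass to matrices in orthonormal bases of $E_1$ and $E_2$. If $p>2$, take $C=P_1\mathbf ZP_2$ and $\Phi=\mathbf Y$. If $p<2$, exchange these two matrices, and replace them and the four coefficients by their entrywise conjugates. In both cases,
$$\|C\|_p\le1,\qquad\|\Phi\|_{p'}\le1,\qquad\langle\Lambda_0^sC,\Phi\rangle=\beta\sum_j\alpha_j\lambda_j^s\quad(s\le d).$$
Define $A,B$ by (\ref{block}) from the coefficients of $\Lambda_0$, and let
$$Q_0=\left[\frac12\begin{pmatrix}(CC^*)^{1/2}&C\\C^*&(C^*C)^{1/2}\end{pmatrix}\oplus0\right]+\varepsilon I.$$
The nonzero eigenvalues of the bracket are the nonzero singular values of $C$. So $Q_0\in P(N)$ and $\|Q_0\|_p\le9/8$ for small $\varepsilon>0$. We take $Q=Q_0/\|Q_0\|_p$ and $\phi(X)=2\beta^{-1}\|Q_0\|_p\langle X_{12},\Phi\rangle$.
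\end{proof}

\begin{lemma}\label{L4}
If $\lambda\in\Sigma_\gamma(a,b)\setminus[2,2ab]$ and $N\ge2$, there exist $(A,B)\in\CC(N;a,b)$ and $Q\in P(N)$ such that
$$\|(L-\lambda)^{-1}Q\|\ge\frac{N^\gamma}{12ab}\|Q\|.$$
\end{lemma}

\begin{proof}
Let $\Lambda(X)=A_1XB_1+A_2XB_2$ be given by (\ref{bounds}) and (\ref{eig}). Let $P$ be the projection onto the first $\lfloor N/2\rfloor$ coordinates, and let $\Lambda_0(X)=P\Lambda(X)P$ act on matrices of this size. Since $\|Z-PZ\|\le(4/N)^\gamma\le2N^{-\gamma}$, the matrix
$$E=(\Lambda_0-\lambda)(PZ)=-P\Lambda(Z-PZ)P$$
has norm at most $\varepsilon=4abN^{-\gamma}$. Define $A,B$ by (\ref{block}) from the coefficients of $\Lambda_0$, and put
$$Q=\left[\begin{pmatrix}0&E\\E^*&0\end{pmatrix}\oplus0\right]+2\varepsilon I.$$
Then $\varepsilon I\le Q\le3\varepsilon I$. Both $L-\lambda$ and $\Lambda_0-\lambda$ are invertible, and the $(1,2)$ block of $(L-\lambda)^{-1}Q$ is $PZ$, which has norm $1$.
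\end{proof}

\section{Main results}

Our first theorem shows that the number of steps given by (\ref{upper}) has the optimal order.

\begin{theorem}\label{T1}
For every $p\in[1,\infty]\setminus\{2\}$, there exist constants $\kappa_0>1$ and $c>0$ with the following property. Suppose that
\begin{enumerate}[{\rm (a)}]
\item $a\ge\kappa_0$ and $b\ge\kappa_0$;
\item $N\ge ab$.
\end{enumerate}
Then there exist $(A,B)\in\CC(N;a,b)$ and $Q\in P(N)$ such that, for all $n\le c\sqrt{ab}\log N$ and all $X\in\KK_n$,
\begin{enumerate}[{\rm (i)}]
\item $\|Q-L(X)\|_p\ge\frac14\|Q\|_p$;
\item $\|\Xh-X\|_p\ge c\|Q\|_p\ge2c\|\Xh\|_p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\gamma$ and $k$ from Lemma \ref{L3}, and $\kappa=\kappa(\gamma)$ from Lemma \ref{L2}. Put
$$\ell=2\kappa^2,\qquad c=\frac1{16\ell},\qquad d=\Big\lfloor\frac12\log_2N\Big\rfloor,\qquad n=\lfloor c\sqrt{ab}\log N\rfloor.$$
Since $N\ge ab\ge\kappa_0^2$, we can choose $\kappa_0\ge\kappa$, depending only on $p$, so that
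$$2\le n+1\le\frac N2,\qquad4k(d+1)2^d\le\frac N2,\qquad66\,\ell N^{-1/4}\le\frac1{10}.$$
The equation will be a direct sum of two blocks. The first defeats all polynomials of degree at most $d$. The second forces the higher Taylor coefficients of any useful polynomial to be small.

For the first block, apply Lemma \ref{L3} with $m=d+1$, $\lambda_j=\kappa e^{2\pi ij/m}$ and $\alpha_j=1/m$. We get a pair $(A',B')\in\CC(N-n-1;\kappa,\kappa)$ with operator $L'$, a positive definite $Q'$ with $\|Q'\|_p=1$, and a functional $\phi$ of norm at most $3$ such that
\begin{equation}\label{mom}
\phi(Q')=1,\qquad\phi((L')^sQ')=0\quad(1\le s\le d),\qquad|\phi((L')^sQ')|\le3\ell^s\quad(s\ge0).
\end{equation}

For the second block, consider the nodes $x_j=ab+1-(ab-1)\cos(j\pi/n)$, $0\le j\le n$. They increase from $2$ to $2ab$, and $t_n(x_j)=(-1)^j$. Let $l_j(x)=\prod_{i\ne j}(x_i-x)/(x_i-x_j)$ be the Lagrange polynomials. Each polynomial $(-1)^jl_j(-x)$ has positive coefficients. Hence the numbers
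$$\pi_j=\frac{(-1)^jl_j(-2\ell)}h,\qquad\mbox{where}\quad h=t_n(-2\ell),$$
are positive with sum $1$. By Lagrange's formula, every $g(x)=\sum_sg_sx^s$ of degree at most $n$ satisfies
\begin{equation}\label{coef}
\sum_s|g_s|(2\ell)^s\le h\sum_j\pi_j|g(x_j)|.
\end{equation}
Since $T_n(1+y)\le e^{n\sqrt{2y}}$ for $y\ge0$, we have
\begin{equation}\label{h}
h\le\exp\left(n\sqrt{\frac{4(1+\ell)}{ab-1}}\right)\le\exp\left(4n\sqrt{\frac\ell{ab}}\right)\le N^{1/4}.
\end{equation}
Choose $a_j\in[1,a]$ and $b_j\in[1,b]$ with $2a_jb_j=x_j$, and define
$$A=A'\oplus\diag(a_j),\qquad B=B'\oplus\diag(b_j),\qquad Q=Q'\oplus\tfrac1{10}\diag(\pi_j^{1/p}).$$
Then $(A,B)\in\CC(N;a,b)$, $Q\in P(N)$ and $\|Q\|_p\le11/10$.

Let $X=g(L)Q$ with $\deg g<n$. If $\|X\|_p>\|Q\|_p$, Lemma \ref{L1} gives $\|Q-L(X)\|_p\ge\|Q\|_p$ and $\|\Xh-X\|_p\ge\|Q\|_p/2$. So we may suppose that $\|X\|_p\le\|Q\|_p$. We have
$$X=X'\oplus\tfrac1{10}\diag\big(\pi_j^{1/p}g(x_j)\big),\qquad X'=g(L')Q',$$
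and H\"older's inequality gives $\sum_j\pi_j|g(x_j)|\le10\|X\|_p\le11$. From (\ref{mom}), (\ref{coef}), (\ref{h}) and $2^{-d}\le2N^{-1/2}$, we deduce that
$$|\phi(L'(X'))|\le3\ell\sum_{s\ge d}|g_s|\ell^s\le33\,\ell\,2^{-d}h\le66\,\ell N^{-1/4}\le\frac1{10}.$$
Thus $3\|Q'-L'(X')\|_p\ge|\phi(Q'-L'(X'))|\ge9/10$, and
$$\|Q-L(X)\|_p\ge\|Q'-L'(X')\|_p\ge\frac3{10}\ge\frac14\|Q\|_p.$$
This is (i). The first block of $\Xh$ is $(L')^{-1}Q'$, and $L'$ has norm at most $\ell$. Hence $\|\Xh-X\|_p\ge\|Q\|_p/(4\ell)$. The last inequality in (ii) follows from Lemma \ref{L1}.
\end{proof}

The dimension affects the rate of convergence even when $A$ and $B$ are arbitrarily close to $I$.

\begin{theorem}\label{T2}
Let $p\in[1,\infty]\setminus\{2\}$ and $a,b>1$. There exist $\sigma>\rho$ and $n_0$ such that, whenever $n\ge n_0$ and $N\ge3^n$, some $(A,B)\in\CC(N;a,b)$ and $Q\in P(N)$ satisfy
$$\|\Xh-X\|_p\ge\sigma^n\|\Xh\|_p\qquad\mbox{for all }X\in\KK_n.$$
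\end{theorem}

\begin{proof}
Take $\gamma$ and $k$ from Lemma \ref{L3}. By Lemma \ref{L2}, $\Sigma_\gamma(a,b)$ contains the union $S$ of $J=[2,2ab]$ and a closed disc centred at $2\sqrt{ab}$, of radius in $(0,1)$. The function $G_J-G_S$ is harmonic outside $S$, including at infinity. Its boundary values are nonnegative, and positive at the nonreal boundary points. Hence $G_S(0)<G_J(0)=\log(1/\rho)$, and we can fix $\sigma$ with $\rho<\sigma<e^{-G_S(0)}$.

Give the polynomials of degree at most $n$ the maximum norm on $S$. By Theorem \ref{BW}, the functional $f\mapsto f(0)$ has norm $\Gamma\le e^{nG_S(0)}$. The dual space has real dimension $2n+2$, and its unit ball is the convex hull of the functionals $f\mapsto\zeta f(\lambda)$ with $|\zeta|=1$ and $\lambda\in S$. By Carath\'eodory's theorem,
$$f(0)=\Gamma\sum_{j=1}^m\alpha_jf(\lambda_j)\qquad(\deg f\le n)$$
for some $m\le2n+3$, $\lambda_j\in S$ and $\sum_j|\alpha_j|=1$. For large $n$ we have $3^n\ge4km2^n$, so Lemma \ref{L3} applies with $d=n$.

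If $X\in\KK_n$, then $Q-L(X)=f(L)Q$ with $\deg f\le n$ and $f(0)=1$. Therefore $1\le3\Gamma\|Q-L(X)\|_p$. By Lemma \ref{L1}, $\|\Xh-X\|_p\ge(3ab\Gamma)^{-1}\|\Xh\|_p$, which proves the theorem for large $n$.
\end{proof}

The next result concerns the exponent in the factor $\sqrt N$. Its proof follows the familiar principle that a large resolvent forces transient growth \cite{TE}. Here CG and MINRES refer to the inner product $\langle\cdot,\cdot\rangle$, in exact arithmetic.

\begin{theorem}\label{T3}
Let $0<\gamma<1/2$ and $\kappa=\kappa(\gamma)$.
\begin{enumerate}[{\rm (i)}]
\item For every $N\ge2$, there exist $(A,B)\in\CC(N;\kappa,\kappa)$ and $Q\in P(N)$ with the following property. Let $X_0=0$, and let $(X_n)$ be generated by CG, by MINRES, or by $X_{n+1}=X_n+\omega_n(Q-L(X_n))$ with any steps $\omega_n\ge0$ for which $X_n\to\Xh$. Then
$$\max_n\|\Xh-X_n\|\ge\frac{N^\gamma}{36\kappa^4}\|\Xh-X_0\|.$$
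\item For all $a,b>1$, there exist $c_1,c_2>0$ with the following property. For every sufficiently large $N$, there exist $(A,B)\in\CC(N;a,b)$, $Q\in P(N)$ and $n\le c_2\log N$ such that the Chebyshev iterate satisfies $\|\Xh-X_n\|\ge c_1N^\gamma\rho^n\|\Xh\|$.
\end{enumerate}
\end{theorem}

No exponent larger than $1/2$ is possible. For (ii), this follows from (\ref{upper}). For (i), CG and MINRES do not increase $\|L^{1/2}(\Xh-X_n)\|_2$ and $\|L(\Xh-X_n)\|_2$, respectively, so they satisfy $\|\Xh-X_n\|\le\kappa^2\sqrt N\|\Xh\|$.\medskip

\begin{proof}
(i) Apply Lemma \ref{L4} with $a=b=\kappa$ and $\lambda=-\kappa$, and put $R_n=Q-L(X_n)$. It suffices to prove that
\begin{equation}\label{res}
(L+\kappa)^{-1}Q=\sum_n\beta_nR_n\qquad\mbox{with}\qquad\beta_n\ge0,\quad\sum_n\beta_n\le3.
\end{equation}
Indeed, this gives $\max_n\|R_n\|\ge N^\gamma\|Q\|/(36\kappa^2)$, and Lemma \ref{L1} gives the conclusion.

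For the third method, let $\mu_n=\prod_{j<n}(1+\kappa\omega_j)$. Since $R_{n+1}=R_n-\omega_nL(R_n)$,
$$\frac{R_n}{\mu_n}-\frac{R_{n+1}}{\mu_{n+1}}=\beta_n(L+\kappa)R_n,\qquad\beta_n=\frac{\omega_n}{\mu_{n+1}}=\frac1\kappa\Big(\frac1{\mu_n}-\frac1{\mu_{n+1}}\Big).$$
Summing over $n$ and using $R_n\to0$, we get (\ref{res}).

For CG put $[X,Y]=\langle X,Y\rangle$, and for MINRES put $[X,Y]=\langle L(X),Y\rangle$. In both methods, $R_n=f_n(L)Q$ with $\deg f_n\le n$ and $f_n(0)=1$, and $R_n$ is $[\cdot,\cdot]$-orthogonal to $\KK_n$. Let $s$ be the dimension of $\bigcup_n\KK_n$. Then $R_0,\dots,R_{s-1}$ form an orthogonal basis of this space, which contains $(L+\kappa)^{-1}Q$. For $n<s$, $f_n$ is an orthogonal polynomial of degree $n$ for a positive measure on $[2,2\kappa^2]$. Its zeros lie in this interval, so $f_n(-\kappa)\ge(1+\frac1{2\kappa})^n$. The polynomial $(f_n(x)-f_n(-\kappa))/(x+\kappa)$ has degree less than $n$. Hence the coefficients of $(L+\kappa)^{-1}Q$ satisfy
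$$\beta_n=\frac{[(L+\kappa)^{-1}Q,R_n]}{[R_n,R_n]}=\frac{[(L+\kappa)^{-1}R_n,R_n]}{f_n(-\kappa)[R_n,R_n]},\qquad0\le\beta_n\le\frac1\kappa\Big(1+\frac1{2\kappa}\Big)^{-n}.$$
Their sum is at most $(2\kappa+1)/\kappa\le3$.

(ii) Fix a nonreal $\lambda\in\Sigma_\gamma(a,b)$ and apply Lemma \ref{L4}. The function $(x-\lambda)^{-1}$ is analytic near $[2,2ab]$, so on this interval it equals $\sum_n\beta_nt_n(x)$ with geometrically decaying coefficients. Since $\|t_n(L)Q\|\le\sqrt N\|Q\|$, for a suitable $c_2$ the terms with $n>c_2\log N$ contribute $O(\|Q\|)$ to $(L-\lambda)^{-1}Q$. For large $N$, some $n\le c_2\log N$ must therefore satisfy $\|t_n(L)Q\|\ge c_3N^\gamma\|Q\|$, with $c_3>0$ independent of $N$. We conclude by $t_n(0)\le\rho^{-n}$ and Lemma \ref{L1}.
\end{proof}

We can now determine the cost of extending (\ref{Eerr}) to the whole class $\CC(N;a,b)$.

\begin{corollary}\label{C1}
\begin{enumerate}[{\rm (i)}]
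\item Let $(A,B)\in\CC(N;a,b)$, $Q\in P(N)$ and $m\ge\frac12\sqrt{ab}\log(32N)$. Then some coupled scheme of degree $m$, with $Y_0=-X_0=\|Q\|I$, satisfies (\ref{Eerr}) with $\delta=1/4$.
\item For all $\delta\in(0,1)$ and $C>0$, there exists $c'>0$ with the following property. Let $a,b,N$ and the equation be as in Theorem \ref{T1}, with $p=\infty$. If a coupled scheme of degree $m$ with $\|Y_0-X_0\|\le C\|Q\|$ satisfies (\ref{Eerr}) for all $n$, then $m\ge c'\sqrt{ab}\log N$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Write $f(x)=t_m(x)/t_m(0)=1-xg(x)$ and $\varepsilon=1/(16N)$. Then $|f|\le2\rho^m\le\varepsilon$ on $[2,2ab]$. Define
$$F(X,Y)=g(L)Q+f(L)X+\varepsilon\,\tr(X-Y)\,I.$$
For $P\ge0$, the Hermitian matrix $f(L)P$ has norm at most $\varepsilon\|P\|_2\le\varepsilon\,\tr P$. So $F$ is mixed monotone. Moreover, $F(\Xh,\Xh)=\Xh$ and
$$\|F(X,Y)-F(J,K)\|\le\tfrac18\big(\|X-J\|+\|Y-K\|\big).$$
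The contraction principle, applied to pairs with the maximum norm, gives (\ref{Eerr}) with $\delta=1/4$. Since $\|\Xh\|\le\|Q\|/2$, the norms of $X_1$ and $Y_1$ are at most $(\frac12+\frac38)\|Q\|$. Hence $X_0\le X_1$ and $Y_1\le Y_0$.

(ii) Put $J_0=0$ and $J_{n+1}=F(J_n,J_n)$. By induction, $J_n\in\KK_{mn}$ and $X_n\le J_n\le Y_n$. In particular, $X_0\le X_1\le Y_1\le Y_0$. Thus (\ref{Eerr}) gives
$$\|J_n-\Xh\|\le\max\{\|X_n-\Xh\|,\|Y_n-\Xh\|\}\le\frac{C\delta^n}{1-\delta}\|Q\|.$$
Choose $n=n(\delta,C)\ge1$ with $C\delta^n/(1-\delta)<c$. Theorem \ref{T1} then forces $mn>c\sqrt{ab}\log N$.
\end{proof}

\section{Examples}

We end with two elementary examples, which show that noncommuting coefficients are needed in Theorems \ref{T1} and \ref{T2}, and that hypothesis (a) of Theorem \ref{T1} cannot be dropped.

\begin{example}\label{Ex1}
Suppose that $AB=BA$, as in the standard Lyapunov equation and in both numerical examples of \cite{BS}. Let $(x,y)$ and $(x',y')$ range over $[1,a]\times[1,b]$. Expand $t_n(xy'+yx')$ in products of Chebyshev polynomials in $x$ and $y$, shifted to these intervals. There are at most $(n+1)^2$ terms, and their coefficients are polynomials in $(x',y')$ bounded by $4$. Substitute left multiplication by $A,B$ for $x,y$, and right multiplication by $A,B$ for $x',y'$. It follows that the Chebyshev iterates satisfy
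$$\|\Xh-X_n\|_p\le8(n+1)^2\rho^n\|\Xh\|_p$$
for all $N$ and $p$.
\end{example}

\begin{example}\label{Ex2}
Suppose that
$$\theta=\Big(\frac{a-1}{a+1}\Big)^2+\Big(\frac{b-1}{b+1}\Big)^2<1.$$
This is equivalent to Strang's condition $(\sqrt a-1)(\sqrt b-1)<2$ for the positivity of $AB+BA$ \cite{Strang}. Write $A=\frac{a+1}2(I+A_0)$ and $B=\frac{b+1}2(I+B_0)$, and put
$$U=I+A_0+B_0,\qquad V=A_0-B_0,\qquad H=\tfrac14I+\tfrac12U.$$
For $\omega>0$, a direct expansion gives
$$X-\frac{4\omega}{(a+1)(b+1)}L(X)=(I-\omega H)X(I-\omega H)+\frac\omega2VXV-\frac\omega2UXU-\omega^2HXH.$$
If $-I\le X\le I$, the right-hand side lies between $-M$ and $M$, where
$$M=I-\omega(I-A_0^2-B_0^2)+2\omega^2H^2\le\big(1-\omega(1-\theta)+8\omega^2\big)I.$$
With $\omega=(1-\theta)/16$, the relaxed iteration therefore contracts the spectral norm of Hermitian errors by the factor $1-(1-\theta)^2/32$, in every dimension. Taking $a=b$, we see that $\kappa_0\ge3+2\sqrt2$ is necessary in Theorem \ref{T1} for $p=\infty$. The value produced by our proof is much larger, and we have not determined the best one.
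\end{example}

\end{document}
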